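# Reweighting Random Samples: Optimal Discrepancy Bounds and Quadrature Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how accurately an i.i.d. sample can represent a known distribution once its points are given nonnegative weights. We choose the weights by the discrepancy minimization principle that Mansour, Mohri and Rostamizadeh (2009) introduced for domain adaptation, and we bound the resulting error for arbitrary bounded function classes. If $k$ random points have expected hereditary discrepancy at most $\epsilon k$, then $O(k\log(1/\epsilon))$ random points can be reweighted to error $O(\epsilon)$. This sample size cannot be improved in general. For polynomial rates the logarithm disappears: for every $\alpha<1$, random nodes with nonnegative weights attain the worst-case rate $m^{-\alpha}$ whenever optimally selected nodes with real weights do. The equivalence fails at $\alpha=1$. As applications, we show that a random sample becomes an optimal $\epsilon$-approximation for half-spaces after a small fraction of it is deleted, and we determine up to logarithms the rate of positive-weight quadrature at random nodes for bounded kernels.

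## 1 Introduction

A quadrature rule replaces a distribution $P$ by finitely many weighted nodes. With $m$ independent nodes and equal weights, its error over a class of functions is at best of order $m^{-1/2}$. Carefully placed nodes can do much better. In many situations, however, the nodes are data already collected or simulations already run, and only the weights can be chosen. One then wants nonnegative weights, so that the rule is stable and is itself a distribution.

How much is lost by accepting random nodes? Hinrichs et al. (2020) raised this question for integration and recovery problems, under the name of the power of random information. It has been answered for isotropic Sobolev classes (Ehler et al., 2019; Krieg & Sonnleitner, 2024). For kernel classes, Bach (2017) obtained fast rates with signed weights and a tailored sampling density.

Less is known for nonnegative weights. Liu and Lee (2017) and Li et al. (2024) gave conditions under which they beat the Monte Carlo rate for kernels. Hayakawa et al. (2022; 2023) and Hayakawa (2026) obtained bounds through subsampling and convex geometry. These results rely on Hilbert space or finite-dimensional structure. To our knowledge, the question has remained open for general classes, including classes of finite VC dimension.

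For selected nodes there is a general theory. The transference principle turns colorings of low discrepancy into small point sets by repeated halving (Lovász et al., 1986; Matoušek et al., 1993). Halving preserves the error of the initial sample, so error $\epsilon$ requires starting from order $\epsilon^{-2}$ random points. Recent algorithms of this type likewise draw $k^2$ points to produce a set of $k$ (Dwivedi & Mackey, 2024; Bansal & Jiang, 2025). Thinning methods avoid this cost for axis-parallel boxes (Dwivedi et al., 2019; Smirnov & Vershynin, 2025).

This paper gives a transference principle for random nodes. It builds on an idea from domain adaptation. Mansour et al. (2009) compare two distributions through the functions relevant to a task, and they reweight a given sample so as to minimize this discrepancy. They show how to compute the minimizer, but do not study its value for a random sample. In dimension one, they identify that value with the mass of the largest region containing no sample point. For a continuous distribution, this mass is of order $(\log m)/m$, against $1/m$ for selected nodes. We prove that, measured against hereditary discrepancy, this example is the worst case among all bounded classes.

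Section 2 gives the set-up and the notions from discrepancy theory that we use. Section 3 proves our main lemma. Section 4 presents the error bounds and shows that they are sharp. Section 5 derives rules with equal weights and treats VC classes, boxes and kernels.

## 2 Preliminaries

### 2.1 Quadrature Set-Up

Let $F$ be a class of measurable functions from $X$ to $[-1,1]$. Unless stated otherwise, $F$ contains the constant $1$. We assume that every member of $F$ is a pointwise limit of a sequence from a fixed countable subclass. For a signed measure $\nu$, write $\nu(f)=\int f\,d\nu$ and
$$\|\nu\|=\sup_{f\in F}|\nu(f)|,\qquad \operatorname{disc}(P,Q)=\|P-Q\|.$$
When $F$ consists of the losses between pairs of hypotheses, this is the discrepancy distance of Mansour et al. (2009).

A sample $S=(x_1,\dots,x_m)$ is drawn i.i.d. from a source distribution $Q$, which may equal the target $P$. Its empirical distribution is $\widehat Q$. For a probability vector $z$, let $\widehat Q_z=\sum_i z_i\delta_{x_i}$. For $b\ge1$, define
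$$\operatorname{disc}^*_b(P,S)=\min\big\{\operatorname{disc}(P,\widehat Q_z):\ z_i\le b/m\ \text{ for all } i\big\}.$$
We omit $b$ when the weights have no upper bound.

**Definition 1 (Random and Selected Nodes).** The *error of random nodes* is
$$r(m)=\sup_P\ \mathbb E_{S\sim P^m}\operatorname{disc}^*(P,S).$$
The *error of selected nodes* is $e(m)=\sup_P\inf_\nu\|P-\nu\|$. Here $P$ ranges over finitely supported distributions, and $\nu$ over signed measures of total mass one carried by at most $m$ points of the support of $P$.

Clearly $e(m)\le r(m)$.

In proving upper bounds on $\operatorname{disc}^*_b$, we may assume that $F$ and $X$ are finite. Indeed, the weights range over a compact set, so the minima for finite subclasses increase to the minimum for $F$. For finite $F$, partition $X$ into finitely many cells on which every $f\in F$ varies by at most $\eta$, replace each cell by one of its points, and let $\eta\to0$.

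We write $\bar F$ for the convex hull of $F\cup(-F)$, so that $\|\nu\|=\max_{f\in\bar F}\nu(f)$ in the finite case. The positive and negative parts of $f$ are $f^+$ and $f^-$. Logarithms are natural unless indicated.

### 2.2 Hereditary Discrepancy

Our general bound uses the following data-dependent quantity.

**Definition 2 (Hereditary Discrepancy).** For points $x_1,\dots,x_k$, let
$$\operatorname{herdisc}(x_1,\dots,x_k)=\max_{I\subseteq[k]}\ \min_{\sigma\in\{\pm1\}^I}\Big\|\sum_{i\in I}\sigma_i\delta_{x_i}\Big\|.$$
Its expectation over $k$ independent points drawn from $Q$ is denoted by $h_Q(k)$.

The function $h_Q$ is nondecreasing, and $h_Q(k)\ge1$ when $1\in F$.

A set $G\subseteq\{\pm1\}^k$ *shatters* $I\subseteq[k]$ if every sign pattern on $I$ is the restriction of an element of $G$. We use two classical results.

**Theorem 3.**

(a) (Pajor, 1985.) Every $G\subseteq\{\pm1\}^k$ shatters at least $|G|$ subsets of $[k]$.

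(b) (Lovász et al., 1986.) For every $p\in[0,1]^m$, there is $y\in\{0,1\}^m$ with $\|\sum_i(p_i-y_i)\delta_{x_i}\|\le\operatorname{herdisc}(x_1,\dots,x_m)$.

## 3 Partial Reweighting

We begin with a relaxed minimization problem. The sample need not match the whole distribution. It must only match a measure that retains at least $1/16$ of the mass at every point.

If this is impossible, duality provides a function that is essentially nonnegative and essentially vanishes on the sample. This function plays the role of the empty region in dimension one. Averaging such functions will produce a subsample on which every coloring has large discrepancy.

The averaging step combines superadditivity of relative entropy with Pinsker's inequality. This device is familiar from parallel repetition (Raz, 1998) and from information-theoretic generalization bounds (Bu et al., 2020).

**Lemma 4.** Let $X$ and $F$ be finite, where $F$ need not contain $1$. Let $\mu$ be a distribution on $X$. Suppose that $\epsilon>0$ and the positive integers $k,L$ satisfy
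$$h_\mu(k)\le\epsilon k,\qquad L\ge512\log(1/\epsilon).$$
For a sample $S=(x_1,\dots,x_n)$ of size $n=kL$ drawn from $\mu$, let
$$\Delta(S)=\min_{\rho\in[1/16,1]^X}\ \min_{z\in[0,1/n]^n}\Big\|\rho\mu-\sum_{i=1}^n z_i\delta_{x_i}\Big\|.$$
Then $\mathbb E\,\Delta(S)\le\epsilon$.

**Proof.** *Step 1: duality.* Let $\widehat\mu_S$ be the empirical distribution of $S$. By the minimax theorem for bilinear functions on compact convex sets,
$$\Delta(S)=\max_{f\in\bar F}\Big\{\tfrac1{16}\mu(f^+)-\mu(f^-)-\widehat\mu_S(f^+)\Big\}.$$
Choose a maximizer $f_S$ that does not depend on the order of the points of $S$. Define
$$g(x)=\mathbb E\,f_S^+(x),\qquad a=\mu(g).$$
Since $\Delta(S)\ge0$, taking expectations gives
$$\mathbb E\,\Delta(S)\le\frac a{16},\qquad \mathbb E\,\mu(f_S^-)+\mathbb E\,\widehat\mu_S(f_S^+)\le\frac a{16}.\tag{1}$$
It suffices to show that $a\le16\epsilon$. We may therefore assume that $a>\epsilon$.

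*Step 2: averaging.* Split $S$ into $L$ blocks of $k$ points, and let $Y$ be the first block. Define
$$g_Y=\mathbb E[f_S^+\mid Y],\qquad \bar f_Y=\mathbb E[f_S\mid Y].$$
By convexity, $\bar f_Y\in\bar F$.

Fix $x$ with $g(x)>0$. The function $S\mapsto f_S^+(x)/g(x)$ is a probability density with respect to $\mu^n$, and it is bounded by $1/g(x)$. The corresponding distribution thus has relative entropy at most $\log(1/g(x))$ with respect to $\mu^n$.

Relative entropy with respect to a product measure is at least the sum of the relative entropies of the block marginals. By symmetry, these $L$ marginals coincide, and the first has density $g_Y(x)/g(x)$. Pinsker's inequality now gives
$$\mathbb E\,|g_Y(x)-g(x)|\le g(x)\sqrt{\frac{2\log(1/g(x))}{L}}.$$
If $g(x)=0$, the left side is zero. Integrate over $x$, and use the Cauchy–Schwarz inequality and the concavity of $u\log(1/u)$:
$$\mathbb E\,\mu(|g_Y-g|)\le\sqrt{\frac{2a\,\mu(g\log(1/g))}{L}}\le a\sqrt{\frac{2\log(1/a)}{L}}\le\frac a{16}.$$

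We have $\bar f_Y=g_Y-\mathbb E[f_S^-\mid Y]$ and $\bar f_Y^+\le g_Y$. By symmetry, $\mathbb E\,\widehat\mu_Y(g_Y)=\mathbb E\,\widehat\mu_S(f_S^+)$. Together with (1), these facts yield
$$\mathbb E\,\mu\big((g-\bar f_Y)^+\big)+\mathbb E\,\widehat\mu_Y(\bar f_Y^+)\le\frac a8.\tag{2}$$
Thus $\bar f_Y$ is nearly as large as the fixed function $g$ at a fresh point, but nearly nonpositive on $Y$.

*Step 3: a subsample with no good coloring.* Draw $u_1,\dots,u_k,u'_1,\dots,u'_k$ independently from $\mu$, and draw $\omega$ uniformly from $\{\pm1\}^k$. Define $Y(\omega)$ by taking $u_i$ as its $i$th point if $\omega_i=-1$, and $u'_i$ otherwise. Let $w_i=g(u_i)$, $W=\sum_i w_i$, and
$$D(\omega)=\sum_{i:\,\omega_i=1}\big(w_i-\bar f_{Y(\omega)}(u_i)\big)^++\sum_{i:\,\omega_i=-1}\bar f^+_{Y(\omega)}(u_i).$$
Given $\omega$, the sample $Y(\omega)$ has law $\mu^k$ and is independent of the points $u_i$ with $\omega_i=1$. Hence (2) gives $\mathbb E\,D\le ka/16$. Also, $\mathbb E\,W=ka$.

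Fix all the points. Let $\bar D=\mathbb E_\omega D(\omega)$ and $G=\{\omega:D(\omega)\le3\bar D\}$. By Markov's inequality, $|G|>2^{k-1}$. By Theorem 3(a), $G$ shatters two complementary subsets of $[k]$. One of them, say $I$, satisfies $\sum_{i\in I}w_i\ge W/2$.

Consider any coloring $\sigma$ of $I$. After replacing $\sigma$ by $-\sigma$ if necessary, the indices colored $+1$ have total weight at least $W/4$. Extend $\sigma$ to some $\omega\in G$. Then
$$\Big\|\sum_{i\in I}\sigma_i\delta_{u_i}\Big\|\ge\sum_{i\in I}\sigma_i\bar f_{Y(\omega)}(u_i)\ge\frac W4-D(\omega)\ge\frac W4-3\bar D.$$
Therefore $\operatorname{herdisc}(u_1,\dots,u_k)\ge W/4-3\bar D$. Taking expectations,
$$\epsilon k\ge h_\mu(k)\ge\frac{ka}4-\frac{3ka}{16}=\frac{ka}{16}.\qquad\blacksquare$$

## 4 Random Nodes: Error Bounds

We compare random nodes with two benchmarks:

1. the error $h_Q(k)/k$ suggested by the transference principle;
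2. the error $e(m)$ of the best selected nodes.

### 4.1 General bounds

Lemma 4 reduces the unmatched mass by a constant factor at every point. We apply it repeatedly to fresh parts of the sample, in the spirit of the covering argument of Alweiss et al. (2021). Because the reduction is pointwise, the parts can shrink geometrically.

**Theorem 5.** Assume that $P\le BQ$ for some $B\ge1$, and that $h_Q(k)\le\epsilon k$ with $0<\epsilon\le1/2$. If $m\ge25000\,k\log(1/\epsilon)$, then
$$\mathbb E_{S\sim Q^m}\operatorname{disc}^*_{100B}(P,S)\le66B\epsilon.$$

**Proof.** Set
$$\theta=\tfrac{15}{16},\qquad J=\lceil16\log(1/\epsilon)\rceil,\qquad k_j=\lceil\theta^{j/2}k\rceil,\qquad L=\Big\lfloor\frac m{48k}\Big\rfloor.$$
Then $\theta^J\le\epsilon$, $\sum_{j\ge0}\theta^{j/2}\le32$, $L\ge512\log(1/\epsilon)$ and $kL\ge m/96$.

Since $h_Q(k)\ge1$, we have $1/\epsilon\le k$, and hence $J\le16k$. Thus $\sum_{j<J}k_j\le48k$, and $S$ contains disjoint batches $S_0,\dots,S_{J-1}$ of sizes $k_jL$.

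Add to $X$ a point $*$ at which every function of $F$ is zero. We construct functions $\tau_j:X\to[0,1]$, starting from $\tau_0=B^{-1}dP/dQ$.

In round $j$, keep each point $x$ of $S_j$ independently with probability $\tau_j(x)$, and otherwise replace it by $*$. Given the earlier rounds, the result is an i.i.d. sample from
$$\mu_j=\tau_jQ+(1-Q(\tau_j))\delta_*.$$
Replacing points by $*$ cannot increase hereditary discrepancy, so
$$h_{\mu_j}(k_j)\le h_Q(k)\le\theta^{-j/2}\epsilon\,k_j.$$
Lemma 4 therefore gives a function $\rho_j$ with values in $[1/16,1]$ and a nonnegative measure $\nu_j$ on the retained points such that
$$\mathbb E\,\|\rho_j\tau_jQ-\nu_j\|\le\theta^{-j/2}\epsilon.$$
Each weight of $\nu_j$ is at most $1/(k_jL)$. Define $\tau_{j+1}=(1-\rho_j)\tau_j/\theta$, which again takes values in $[0,1]$.

By telescoping,
$$P=B\sum_{j<J}\theta^j\rho_j\tau_jQ+B\theta^J\tau_JQ.$$
Thus $\nu=B\sum_{j<J}\theta^j\nu_j$ satisfies
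$$\mathbb E\,\|P-\nu\|\le B\epsilon\sum_{j<J}\theta^{j/2}+B\epsilon\le33B\epsilon.$$
The weight of a point in batch $j$ is at most $B\theta^j/(k_jL)\le96B/m$.

It remains to normalize. Since $1\in F$, the total mass $s$ of $\nu$ satisfies $|s-1|\le\|P-\nu\|$. If $s>1$, divide all the weights by $s$. If $s<1$, add $(1-s)/m$ to each of them. The error at most doubles, and the weights remain below $100B/m$. $\blacksquare$

Take $k=\lfloor m/(25000\log m)\rfloor$ and $\epsilon=h_P(k)/k\ge1/m$. This gives the following corollary, which is trivial if $k=0$ or $\epsilon>1/2$.

**Corollary 6.** There is an absolute constant $C$ such that, for all $F$, $P$ and $m\ge2$,
$$\mathbb E_{S\sim P^m}\operatorname{disc}^*_{100}(P,S)\le C\,\frac{h_P(m)\log m}{m}.$$

The logarithm is necessary, even if signed weights are allowed.

**Proposition 7.** For all integers $H\ge1$ and $M\ge2$, there are $F$ and $P$ such that $h_P(k)\le H$ for every $k$, while for $m\le\frac12HM\log M$,
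$$\mathbb E_{S\sim P^m}\inf_{z\in\mathbb R^m}\Big\|P-\sum_iz_i\delta_{x_i}\Big\|\ge\frac1{16M}.$$

**Proof.** Let $P$ be uniform on $N=HM$ points. Let $F$ consist of the constant $1$ and the indicators of sets of at most $H$ points. Sorting a sample and alternating signs shows that its hereditary discrepancy is at most $H$.

If $S$ misses $U$ points, every weighting has error at least $\min(U,H)/N$. We have $\mathbb E\,U\ge Ne^{-2m/N}\ge H$. The events that distinct points are missed are negatively correlated, so $\mathbb E\,U^2\le(\mathbb E\,U)^2+\mathbb E\,U\le2(\mathbb E\,U)^2$. By the Paley–Zygmund inequality, $U\ge H/2$ with probability at least $1/8$. $\blacksquare$

With $\epsilon=H/k$ small, Proposition 7 shows that error $O(\epsilon)$ can require $\Omega(k\log(1/\epsilon))$ points. This matches Theorem 5.

### 4.2 Guarantees for polynomial rates

When the error of selected nodes obeys a polynomial bound slower than $1/m$, no logarithm is needed. The weights can also be kept below $b/m$ for any fixed $b>1$, and without this cap the density ratio may be unbounded.

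Say that a set $T\subseteq X$ is *$t$-shattered* if, for every $T'\subseteq T$, there are $f\in\bar F$ and $c\in\mathbb R$ with $f>c+t$ on $T'$ and $f\le c$ on $T\setminus T'$. Links between shattering with a margin and discrepancy appear in Mendelson (2011) and Alon, Gonen et al. (2021).

For $0<\delta\le1$, define
$$R(t)=\sup_{f\in\bar F,\ c\in\mathbb R}\big\{Q(f>c+t)-(1+\delta)\widehat Q(f>c)\big\}.$$
Then $0\le R(t)\le1$, and $R(t)=0$ for $t\ge2$. The next lemma is a margin bound in the style of Bartlett (1998). Its proof is in the Appendix.

**Lemma 8.** If every $t$-shattered set has at most $v$ points, where $1\le v\le m$, then
$$\mathbb E\,R(t)\le\frac{5v}{\delta m}\log^2\frac{2em}{v}.$$

**Theorem 9.** Assume that $e(k)\le Ak^{-\alpha}$ for all $k\ge1$, where $A\ge1$ and $0<\alpha<1$.

(i) For every $P$ and every $b>1$,
$$\mathbb E_{S\sim P^m}\operatorname{disc}^*_b(P,S)\le C_{\alpha,b}\,A\,m^{-\alpha}.$$

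(ii) Let $\alpha<\beta\le1$. If $P(E)\le B\,Q(E)^\beta$ for every event $E$, then
$$\mathbb E_{S\sim Q^m}\operatorname{disc}^*(P,S)\le C_{\alpha,\beta}\,AB\,m^{-\alpha}.$$

**Proof.** Suppose that $2k$ points are $t$-shattered, and let $P_0$ be uniform on them. Let $\nu$ have total mass one and be carried by at most $k$ of these points. The measure $P_0-\nu$ has total mass zero, and its positive part has mass at least $1/2$.

Choose $f$ and $c$ with $f>c+t$ at the points where this measure is positive, and $f\le c$ at the others. Then
$$\|P_0-\nu\|\ge(P_0-\nu)(f-c)\ge t/2.$$
Hence $t/2\le e(k)\le Ak^{-\alpha}$. For $t\le2$, every $t$-shattered set therefore has size at most
$$2(2A/t)^{1/\alpha}+1\le3(2A/t)^{1/\alpha}=m(t_0/t)^{1/\alpha},\qquad\text{where } t_0=2A(3/m)^\alpha.$$

Use $R(t)\le1$ for $t\le t_0$, and Lemma 8 for $t_0<t<2$. For $\alpha<\beta\le1$, this gives
$$\int_0^\infty(\mathbb E\,R(t))^\beta dt\le t_0+t_0\int_1^\infty\Big(\frac5\delta\,s^{-1/\alpha}\log^2(2es^{1/\alpha})\Big)^\beta ds\le C_{\alpha,\beta,\delta}\,t_0.\tag{3}$$

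For (i), let $Q=P$. By decreasing $b$, we may assume that $b=(1+\delta)^2$ with $0<\delta\le1$. For every $f\in\bar F$ and $c\in\mathbb R$,
$$\begin{aligned}
P(f)-c&\le P\big((f-c)^+\big)=(1+\delta)\int_0^\infty P(f>c+u+\delta u)\,du\\
&\le b\,\widehat Q\big((f-c)^+\big)+\frac2\delta\int_0^\infty R(t)\,dt.
\end{aligned}$$
By linear programming duality, the maximum of $\widehat Q_z(f)$ over probability vectors with $z_i\le b/m$ equals $\min_c\{c+b\,\widehat Q((f-c)^+)\}$. The minimax theorem then gives
$$\operatorname{disc}^*_b(P,S)=\max_{f\in\bar F}\big\{P(f)-\max_z\widehat Q_z(f)\big\}\le\frac2\delta\int_0^\infty R(t)\,dt.$$
Apply (3) with $\beta=1$.

For (ii), take $\delta=1$. Given $f\in\bar F$, let $c=\max_if(x_i)$. Then $\widehat Q(f>c)=0$, so $P(f>c+t)\le B\,R(t)^\beta$. Again by the minimax theorem,
$$\operatorname{disc}^*(P,S)=\max_{f\in\bar F}\big\{P(f)-\max_if(x_i)\big\}\le B\int_0^\infty R(t)^\beta dt.$$
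Jensen's inequality and (3) complete the proof. $\blacksquare$

By Hölder's inequality, (ii) applies whenever $dP/dQ\in L^p(Q)$ for some $p>1/(1-\alpha)$. The threshold $\beta=\alpha$ cannot be lowered: an atom with source mass $1/m$ and target mass $m^{-\beta}$ is missed with constant probability.

We can now compare random and selected nodes at every polynomial rate.

(i) For $0<\alpha<1$ and every class, $r(m)=O(m^{-\alpha})$ if and only if $e(m)=O(m^{-\alpha})$.

(ii) For $\alpha=1$, the equivalence fails. Let $F$ consist of $1$ and the indicators of singletons of $\mathbb N$. Rounding masses to multiples of $1/m$ gives $e(m)\le1/m$. The example of Proposition 7 with $H=1$ gives $r(m)=\Omega((\log m)/m)$.

(iii) For $\alpha>1$, no class containing a nonconstant function has $r(m)=O(m^{-\alpha})$. A two-point distribution with an atom of mass $1/m$ gives $r(m)=\Omega(1/m)$.

## 5 Quadrature Rules

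The bounds of Section 4 concern the optimum of a convex program in the weights. It is a linear program for finite $F$ and a quadratic program for kernels. Solving it requires the target integrals $P(f)$. Without a cap on the weights, it requires no knowledge of $Q$ or of the density ratio. The batches and colorings of our proofs serve only for the analysis.

### 5.1 Equal Weights

Bounded weights can be rounded to a subsample.

**Proposition 10.** Let $n\le m/b$ be a positive integer. Then $S$ contains a subsample $T$ of size $n$ whose empirical distribution $\widehat Q_T$ satisfies
$$\operatorname{disc}(P,\widehat Q_T)\le\operatorname{disc}^*_b(P,S)+\frac{2\operatorname{herdisc}(S)}n.$$

**Proof.** Let $z$ be optimal, and apply Theorem 3(b) to $p=nz\in[0,1]^m$. Since $1\in F$, the number of selected points differs from $n$ by at most $\operatorname{herdisc}(S)$. Correct the size by adding or removing points, each at a cost of at most one, and divide by $n$. $\blacksquare$

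### 5.2 VC Classes and Boxes

Consider a family of sets that induces $O(k^d)$ subsets on any $k$ points, where $d>1$. Matoušek (1995) proved that any $k$ points have discrepancy $O(k^{1/2-1/(2d)})$, and that every finite point set has an $\epsilon$-approximation of size $O(\epsilon^{-2d/(d+1)})$. Applying this to sets with repeated points gives $e(k)=O(k^{-1/2-1/(2d)})$. Theorem 9 and Proposition 10 yield the following.

**Corollary 11.** For such a family, every $P$ and every fixed $\delta\in(0,1)$, a sample of size $m$ from $P$ contains a subsample $T$ of size $\lfloor(1-\delta)m\rfloor$ with
$$\mathbb E\operatorname{disc}(P,\widehat Q_T)=O\big(m^{-1/2-1/(2d)}\big).$$

For half-spaces in $\mathbb R^d$ and the uniform distribution on a cube, no set of $m$ points achieves a better order (Alexander, 1990). The number of random points needed for error $\epsilon$ thus drops from order $\epsilon^{-2}$ to the optimal order $\epsilon^{-2d/(d+1)}$.

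For axis-parallel boxes in $\mathbb R^d$, any $k\ge2$ points have discrepancy $O_d(\log^{d-1/2}k)$ (Nikolov, 2017). Corollary 6 and Proposition 10 then give the next result.

**Corollary 12.** For axis-parallel boxes and every distribution $P$ on $\mathbb R^d$, a sample of size $m$ from $P$ contains a subsample $T$ of size $\lfloor m/100\rfloor$ with
$$\mathbb E\operatorname{disc}(P,\widehat Q_T)=O_d\Big(\frac{\log^{d+1/2}m}{m}\Big).$$

The corresponding exponents are $2d+1$ in Dwivedi et al. (2019) and $2d$ in the two-sample setting of Smirnov and Vershynin (2025). Their procedures are online and discard fewer points, whereas ours sees the whole sample.

### 5.3 Kernel Quadrature

Let $K$ be a positive definite kernel with $K(x,x)\le1$ and a separable reproducing kernel Hilbert space. Let $F$ be the unit ball of this space together with $1$. Write $\Phi$ for the feature map and $\lambda_1\ge\lambda_2\ge\cdots$ for the eigenvalues of $\Sigma=\mathbb E_P[\Phi(x)\otimes\Phi(x)]$. The effective dimension is $\mathcal N(\lambda)=\sum_j\lambda_j/(\lambda_j+\lambda)$.

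**Proposition 13.** Let $k=\lfloor m/(25000\log m)\rfloor\ge1$. Then
$$\mathbb E_{S\sim P^m}\operatorname{disc}^*(P,S)\le\frac{132\sqrt{1+\mathcal N(1/k)}}{k}.$$

**Proof.** We use the covariance bound for the Gram–Schmidt walk (Harshaw et al., 2024). For vectors of norm at most one with Gram matrix $\mathbf G$, it provides random signs $\sigma$ with $\mathbb E[\sigma\sigma^\top]\preceq2(\mathbf I+\mathbf G)^{-1}$.

Write $\psi(\mathbf A)=\operatorname{tr}\mathbf A(\mathbf I+\mathbf A)^{-1}$, and let $\mathbf K$ be the kernel matrix of $x_1,\dots,x_k$. For $I\subseteq[k]$, apply the bound to the vectors $(1,\Phi(x_i))/\sqrt2$ with $i\in I$. Some signs then satisfy
$$\Big\|\sum_{i\in I}\sigma_i\delta_{x_i}\Big\|^2\le2\sigma^\top\mathbf G\sigma\le4\psi(\mathbf G)\le4\big(1+\psi(\mathbf K)\big).$$
The last step is eigenvalue interlacing, since $2\mathbf G$ is a rank-one perturbation of a principal submatrix of $\mathbf K$.

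The function $\psi$ is concave, and $\psi(\mathbf K)=\psi(\sum_i\Phi(x_i)\otimes\Phi(x_i))$. Hence $\mathbb E\,\psi(\mathbf K)\le\psi(k\Sigma)=\mathcal N(1/k)$, and $h_P(k)\le2\sqrt{1+\mathcal N(1/k)}$. Apply Theorem 5 with $\epsilon=h_P(k)/k$. If $\epsilon>1/2$, the claim is trivial. $\blacksquare$

If $\lambda_j\le j^{-p}$ with $p>1$, the error is
$$O\Big(\big((\log m)/m\big)^{1-1/(2p)}\Big),$$
with no assumption on the eigenfunctions.

This exponent is optimal over this class of kernels and distributions, even for signed weights. Give mass $1/m$ to each of $s=\lfloor m^{1/p}\rfloor$ orthonormal feature vectors, and put the remaining mass on the zero vector. The eigenvalue condition holds. If $U$ of the $s$ vectors are missed, every weighting has error at least $\sqrt U/m$. For $m\ge2$, we have $\mathbb E\sqrt U\ge\mathbb E\,U/\sqrt s\ge\sqrt s/4$.

## 6 Conclusion

We showed that discrepancy minimization turns a random sample into a nearly optimal quadrature rule for every bounded class. Logarithmic oversampling always suffices to reach the error given by hereditary discrepancy, and it is sometimes necessary. At polynomial rates slower than $1/m$, random nodes lose only a constant factor.

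Our results do not address rates faster than $1/m$, which require assumptions on the target distribution. We also do not know whether the logarithmic factors in Corollary 12 and Proposition 13 are the best possible for those particular classes.

## Appendix A. Proof of Lemma 8

Let $S'$ be an independent copy of $S$, with empirical distribution $\widehat Q'$. By Jensen's inequality, replacing $Q$ by $\widehat Q'$ in the definition of $R(t)$ can only increase its expectation.

Fix the $N=2m$ points of the two samples. Each pair $(f,c)$ defines a partial labeling of their indices: $1$ where $f>c+t$, $0$ where $f\le c$, and undefined elsewhere. We extend these to a small family of total labelings, using the method of Alon, Hanneke et al. (2021).

For a family $\mathcal G$ of partial labelings, let $s(\mathcal G)$ be the number of index sets on which it realizes every binary pattern. Let $\mathcal G_{i,y}$ be the subfamily with label $y$ at $i$. A set shattered by $\mathcal G_{i,y}$ does not contain $i$. If both subfamilies shatter $I$, then $\mathcal G$ also shatters $I\cup\{i\}$. Hence
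$$s(\mathcal G)\ge s(\mathcal G_{i,0})+s(\mathcal G_{i,1}).$$

To extend a given partial labeling, start with the full family $\mathcal G$ and scan the indices in order. At index $i$, propose the label $y$ maximizing $s(\mathcal G_{i,y})$, with ties broken toward $0$. If the given labeling has value $1-y$ at $i$, correct the proposal and replace $\mathcal G$ by $\mathcal G_{i,1-y}$. Otherwise accept the proposal and leave $\mathcal G$ unchanged.

Each correction at least halves $s(\mathcal G)$, which starts at most $(eN/v)^v$ and stays at least one. There are thus at most $\ell=v\log_2(eN/v)$ corrections, and their positions determine the extension. The family $\mathcal D$ of extensions therefore satisfies
$$|\mathcal D|\le\sum_{j\le\ell}\binom Nj\le(N/v)^\ell(1+v/N)^N\le(eN/v)^\ell.$$

Now exchange the $i$th points of $S$ and $S'$ with probability $1/2$, independently for each $i$. This preserves the joint law of the samples. For $D\in\mathcal D$, let $Z_i(D)$ be the label of the $i$th point of $S'$ minus $(1+\delta)$ times the label of the $i$th point of $S$. If $D$ extends the labeling of $(f,c)$, then
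$$\widehat Q'(f>c+t)-(1+\delta)\widehat Q(f>c)\le\frac1m\sum_iZ_i(D).$$

If the two labels agree, then $Z_i(D)\le0$. Otherwise $Z_i(D)$ equals $1$ or $-(1+\delta)$ with equal probability. In that case, for $\lambda=\delta/3$,
$$\mathbb E\,e^{\lambda Z_i(D)}=e^{-\lambda\delta/2}\cosh\big(\lambda(1+\delta/2)\big)\le e^{-\delta^2/6+\delta^2/8}\le1.$$
Consequently,
$$\mathbb E\,R(t)\le\frac{\log|\mathcal D|}{\lambda m}\le\frac{5v}{\delta m}\log^2\frac{2em}v.\qquad\blacksquare$$
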